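# The optimism of greedy splitting in gradient tree boosting: sharp conditions and corrections for the Cox–Ingersoll–Ross formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Lunde, Kleppe and Skaug approximate the optimism of an uninformative greedy split by the expected maximum of a Cox–Ingersoll–Ross (CIR) process. We determine this optimism when every split point of every feature is searched. For a fixed number of arbitrarily dependent features, and gradients with finite variance, it is a Gaussian term plus an explicit tail term. This gives a necessary and sufficient condition for the CIR formula. For a growing number $m$ of independent features, the formula has a phase transition at $m=(\log n)^{1/(\kappa-1)}$, where $\kappa$ is the optimal sub-Gaussian variance proxy of the standardized gradient. For bounded gradients we find the correct leading term beyond the transition. Finally, with a polylogarithmic minimum leaf size, we give a criterion with a finite-sample bias bound that requires no independence between gradients and features.

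## 1 Introduction

Gradient tree boosting (Friedman, 2001; Chen and Guestrin, 2016) must decide at every leaf whether a split is worth making. The training loss always favours the split. Its bias relative to the test loss, the optimism, is usually estimated by cross-validation or simulation (Ye, 1998). Lunde, Kleppe and Skaug (2020), henceforth LKS, gave a formula instead. For a feature independent of the response, the optimism of the stump is that of the root, multiplied by one plus the expected maximum of a CIR process. This formula drives the package `agtboost` (Lunde and Kleppe, 2020).

The formula is derived from a weak limit for one feature, with the split fraction kept in $[\epsilon,1-\epsilon]$. Several features are handled by treating their processes as independent. The algorithm, however, admits leaves with one observation and is run on many dependent features. Moreover, the optimism is an expectation, which a weak limit does not determine.

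Most related work also concerns limit laws. Maximally selected statistics were studied by Miller and Siegmund (1982) and Gombay and Horváth (1990). The untrimmed limit goes back to Darling and Erdős (1956), and Einmahl (1989) found its exact moment condition. Siegmund (1969) studied finiteness of moments of maxima of normed sums. For trees, Cattaneo, Klusowski and Yu (2026) analyse the untrimmed split with a fixed number of independent features and sub-exponential errors. Durst, Fröhlich and Behr (2026) treat correlated features with a Gaussian response and one candidate split per feature. The one-sided version of our constant $\kappa$ governs the multiscale scan statistic (Shao, 1995; Kabluchko and Wang, 2014), and the large-deviation mechanism in Theorem 2 is the one found there. We know of no earlier rigorous expansion of the optimism of the untrimmed split.

This article gives such an expansion. Theorem 1 covers every gradient law with finite variance and every dependence among a fixed number of features. It shows that the CIR formula can be wrong by an unbounded factor even when the Darling–Erdős limit holds. Theorem 2 finds how many independent features the formula tolerates. Theorem 3 replaces independence of gradients and features by a conditional mean assumption, using the multiplier method of Chernozhukov, Chetverikov and Kato (2013).

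Section 2 fixes notation and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Gradient tree boosting

Like LKS, we hold the current ensemble fixed, consider the root node, and use the second order loss $gw+\frac12hw^2$ of a leaf weight $w$. Here $g$ and $h$ are the first two derivatives of the original loss. The training triples $(\mathbf x_i,g_i,h_i)$, $i\le n$, are i.i.d., with $\mathbf x_i\in\mathbb R^m$. Put
$$w_0=-Eg/Eh,\qquad \psi=g+hw_0,\qquad \xi=\psi/(E\psi^2)^{1/2}.$$
We call $\psi$ the score. Throughout, $0<E\psi^2<\infty$ and $1/b\le h\le b$ for a constant $b\ge1$.

For an index set $B$, let $S_B=\sum_{i\in B}\psi_i$ and $H_B=\sum_{i\in B}h_i$. The subscript is dropped for the whole sample. The fitted weight of a leaf $B$ is $w_0-S_B/H_B$.

A split thresholds one feature and leaves observations on both sides. We represent it by its smaller leaf $A$, using both leaves if their sizes are equal. The greedy split $\hat A$ maximizes
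$$G_A=S_A^2/H_A+S_{A^c}^2/H_{A^c},$$
and reduces the training loss by $\mathcal R=(G_{\hat A}-S^2/H)/(2n)$. Ties are broken by a fixed order on features and ranks. The threshold may be placed anywhere in the gap between the leaves. All splits are searched unless a minimum leaf size is stated. If no split is admissible, the stump is the root.

## 3 Optimism of the greedy split

### 3.1 The CIR approximation

Let $C_{\rm stump}$ be the expected test loss minus the expected training loss of the greedy stump. For a leaf $B$ occupying the region $D_B$, let $\mu_B=nE[h^0;\mathbf x^0\in D_B]$, the expectation being over a test point. If $E[\psi\mid\mathbf x]=0$, expanding both losses about $w_0$ gives the identity
$$nC_{\rm stump}=E\,O_{\hat A},\qquad O_A=\sum_{B\in\{A,A^c\}}\frac{S_B^2}{2H_B}\Big(1+\frac{\mu_B}{H_B}\Big).\tag{1}$$
The natural unit is the asymptotic root optimism $\tilde C_{\rm root}=E\psi^2/(nEh)$.

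For $y\in\mathbb R^n$ and $|A|=k$, define
$$Z_A(y)=\sqrt{\frac n{k(n-k)}}\sum_{i\in A}(y_i-\bar y),\qquad M(y)=\max_A|Z_A(y)|.$$
Let $\gamma$ be a standard normal vector independent of the data, and put $\Gamma_n=EM(\gamma)^2$.

Along one feature, the Gaussian contrasts of the left leaves have covariance $e^{-|\tau_k-\tau_{k'}|}$, where $\tau_k=\frac12\log\{k/(n-k)\}$. They are therefore values of a stationary Ornstein–Uhlenbeck process $U$, and $U^2$ is the CIR process of LKS. Take independent copies $U_1,\dots,U_m$. The LKS criterion, without its numerical cut-off $\epsilon$, is
$$\tilde C_{\rm stump}=\tilde C_{\rm root}(1+\tilde\Gamma_n),\qquad \tilde\Gamma_n=E\max_{j\le m}\max_kU_j(\tau_k)^2,\tag{2}$$
where $k$ runs over the admissible left leaf sizes of feature $j$.

Royen (2014) proved that closed symmetric convex sets are positively correlated under every centred Gaussian measure. Given the features, apply this to the $m$ sets $\{y:Z_A(y)^2\le t\text{ for all splits }A\text{ of feature }j\}$ and integrate over $t$. For every $n$, $m$ and feature law, this gives
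$$\Gamma_n\le\tilde\Gamma_n,\tag{3}$$
with equality when $m=1$.

### 3.2 Optimism over a fixed number of features

The *depth* $r_i$ of observation $i$ is the least size of a smaller leaf containing it, or $n$ if there is none. Define
$$a_n=\log\log n,\quad V(t)=E[\xi^2;\xi^2>t],\quad I_n=\int_{a_n}^n\frac{V(t)}t\,dt,\quad J_n=E\sum_{i=1}^n\frac{V(a_nr_i)}{r_i}.$$

**Theorem 1.** *Let $m$ and the law of $(g,h)$ be fixed, and let $(g,h)$ be independent of $\mathbf x$.*

*(a) If at least one feature has a continuous distribution, then, whatever the dependence among the features,*
$$C_{\rm stump}/\tilde C_{\rm root}=1+\Gamma_n+J_n+o(1+I_n).\tag{4}$$
*Here $\Gamma_n\sim\tilde\Gamma_n\sim2\log\log n$, and $J_n$ lies between $2I_n$ and $2mI_n$ up to $o(1+I_n)$.*

*(b) If the features are independent and continuous, then*
$$C_{\rm stump}/\tilde C_{\rm root}=1+\tilde\Gamma_n+2mI_n+o(1+I_n).\tag{5}$$

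*(c) If each leaf must contain at least $\epsilon n$ observations, with $0<\epsilon<1/2$ fixed, then $C_{\rm stump}/\tilde C_{\rm root}=1+\Gamma_n+o(1)$ for arbitrary features.*

Part (c) with $m=1$ is the LKS result, now with convergence of expectations. For the full search, part (b) gives
$$C_{\rm stump}-\tilde C_{\rm stump}=o(1/n)\iff I_n\to0,$$
$$C_{\rm stump}/\tilde C_{\rm stump}\to1\iff I_n=o(\log\log n).$$
In the setting of (a), the second equivalence is unchanged, and the first holds with $\Gamma_n$ in place of $\tilde\Gamma_n$. By (3), the criterion (2) is then asymptotically conservative whenever $I_n\to0$.

The term $J_n$ comes from single large scores near the end of a feature's range. It can dominate the expectation even when such scores almost never determine the split.

### 3.3 Optimism over a growing number of features

Now let $h$ be constant. This holds for squared error, and for the logistic and Poisson losses when the current prediction is constant. Put
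$$\kappa=\sup_{\lambda\ne0}\frac{2\log Ee^{\lambda\xi}}{\lambda^2}\in[1,\infty],\qquad L=\log(m\log n).$$

**Theorem 2.** *Let $h$ be constant, and let $g$ have a fixed law and be independent of $\mathbf x$. Let the $m=m_n$ features be independent and continuous, with $\log m=o(n)$. Then $\tilde\Gamma_n\sim2L$, and the following hold.*

*(a) If $\kappa<\infty$, $\log m=O(\log n)$ and $\limsup(\kappa-1)\log m/\log\log n<1$, then*
$$C_{\rm stump}-\tilde C_{\rm stump}=o(1/n).$$

*(b) If $\kappa<\infty$, put $L_\kappa=\max(L,\kappa\log m)$. Then $\mathcal R/(L_\kappa\tilde C_{\rm root})\to1$ in probability, and all limit points of $C_{\rm stump}/(2L_\kappa\tilde C_{\rm root})$ lie in $[1,3/2]$. If $g$ is bounded, then*
$$C_{\rm stump}\sim2\max\{\log(m\log n),\ \kappa\log m\}\,\tilde C_{\rm root}.\tag{6}$$

*(c) If $\kappa=\infty$ and $m\to\infty$, then $C_{\rm stump}/(\tilde C_{\rm root}\log m)\to\infty$.*

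Take $m=\lceil(\log n)^\alpha\rceil$. The CIR formula has error $o(1/n)$ if $\alpha<1/(\kappa-1)$. If $\alpha>1/(\kappa-1)$, it is asymptotically too small by a factor of at least $\kappa\alpha/(1+\alpha)>1$. When $\kappa=1$, as for Gaussian errors or balanced classes, it has error $o(1/n)$ for every polynomial number of features.

### 3.4 A criterion for gradient tree boosting

After the first boosting iteration, $h$ and the variance of $g$ typically depend on $\mathbf x$, even when nothing is left to learn. The relevant null hypothesis is then $E[\psi\mid\mathbf x]=0$. Let $\hat w$ be the root weight and let $\omega_i$ be independent random signs. Define
$$\hat C_{\rm stump}=\frac1n\max_A\sum_{B\in\{A,A^c\}}\frac{\{\sum_{i\in B}\omega_i(g_i+h_i\hat w)\}^2}{H_B}.\tag{7}$$
Each draw of the signs costs one further split search, and several draws may be averaged.

**Theorem 3.** *Suppose that $E[\psi\mid\mathbf x]=0$ and $E[e^{|\psi|/b}\mid\mathbf x]\le2$. Let $n\ge3$, and require every leaf to contain at least $\ell\ge\log^7(mn)$ observations. For every $m$ and every feature law,*
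$$|E\hat C_{\rm stump}-C_{\rm stump}|\le\frac{C_b}n\Big(\frac{\log^7(mn)}\ell\Big)^{1/6},$$
*where $C_b$ depends only on $b$. If $E[h\mid\mathbf x]$ and $E[\psi^2\mid\mathbf x]$ are constant, the same bound holds with $\tilde C_{\rm root}(1+\Gamma_n)$ in place of $E\hat C_{\rm stump}$.*

A Gaussian formula needs some restriction of this kind. The lower bound $2\kappa\log m$ in Theorem 2 uses leaves of size of order $\log m$, so it persists when $\ell=o(\log m)$.

## 4 Examples

### 4.1 Regression with heavy-tailed errors

Take $m$ independent continuous features, with $m$ fixed, and suppose $V(t)\sim v(\log t)^{-\alpha}$ with $v,\alpha>0$. Einmahl's (1989) condition for the Darling–Erdős theorem, $V(t)\log\log t\to0$, holds for every $\alpha$. Nevertheless, (5) has three regimes:

- If $\alpha>1$, the CIR formula has error $o(1/n)$.
- If $\alpha=1$, then $C_{\rm stump}/\tilde C_{\rm stump}\to1+mv$.
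- If $\alpha<1$, then $C_{\rm stump}/\tilde C_{\rm root}\sim2mv(\log n)^{1-\alpha}/(1-\alpha)$, whereas the formula gives $2\log\log n$.

The condition $E\xi^2\log(1+|\xi|)<\infty$ is equivalent to $\int_1^\infty V(t)\,dt/t<\infty$, so it implies $I_n\to0$. It is not necessary. Let $t_{p+1}=\exp\exp t_p$, and for large $p$ let $V=1/(p\log t_{p+1})$ on $[t_p,t_{p+1})$. This interval contributes $(1+o(1))/p$ to the integral, which therefore diverges. But $[a_n,n]$ meets only two such intervals, so $I_n\to0$.

### 4.2 Classification with unbalanced classes

For the logistic loss with a constant prediction and class probability $p$, the score is a centred Bernoulli variable up to sign. Its optimal variance proxy is known (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013), and gives
$$\kappa=\frac{1-2p}{2p(1-p)\log\{(1-p)/p\}},$$
with $\kappa=1$ at $p=1/2$.

| $p$ | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
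|---|---|---|---|---|---|
| $\kappa$ | 1 | 1.21 | 2.02 | 3.22 | 10.77 |
| $1/(\kappa-1)$ | $\infty$ | 4.68 | 0.98 | 0.45 | 0.10 |

If $m$ is a positive power of $n$, then $C_{\rm stump}/\tilde C_{\rm stump}\to\kappa$ by (6). This affects the splitting decision. The LKS rule splits when $\mathcal R$ exceeds a consistent estimate of $\tilde C_{\rm root}\tilde\Gamma_n$. By Theorem 2(b), its probability of splitting pure noise tends to zero if $\kappa<2$, and to one if $\kappa>2$. The latter case includes every fixed $p\le0.1$.

## 5 Discussion

The CIR formula can fail in two ways, both caused by unbalanced splits. Single large scores add the term $J_n$, and large deviations over many features replace $\log(m\log n)$ by $\kappa\log m$. For sub-exponential scores, a polylogarithmic minimum leaf size removes both effects.

All our results concern a node at which the conditional mean of the score is zero. Informative features, and the effect of earlier data-dependent splits, are not treated. Theorem 2 gives only the leading order beyond the transition, and for unbounded sub-Gaussian gradients only within a factor $3/2$. We do not claim that the exponent 7 in Theorem 3 is optimal, and we have not tested (7) numerically.

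## References

Buldygin, V. V. and K. K. Moskvichova (2013). The sub-Gaussian norm of a binary random variable. *Theory Probab. Math. Statist.* 86.

Cattaneo, M. D., J. M. Klusowski and R. Yu (2026). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen, T. and C. Guestrin (2016). XGBoost: a scalable tree boosting system. *Proc. KDD*.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Darling, D. A. and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23.

Deng, H. and C.-H. Zhang (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48.

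Durst, A., B. Fröhlich and M. Behr (2026). When independent noise outranks correlated signal: max-selection bias in random forests. arXiv:2612.38959.

Einmahl, U. (1989). The Darling–Erdős theorem for sums of i.i.d. random variables. *Probab. Theory Related Fields* 82.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.

Gombay, E. and L. Horváth (1990). Asymptotic distributions of maximum likelihood tests for change in the mean. *Biometrika* 77.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kabluchko, Z. and Y. Wang (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* 124.

Kearns, M. and L. Saul (1998). Large deviation methods for approximate probabilistic inference. *Proc. UAI*.

Lunde, B. Å. S. and T. S. Kleppe (2020). agtboost: adaptive and automatic gradient tree boosting computations. arXiv:2008.12625.

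Lunde, B. Å. S., T. S. Kleppe and H. J. Skaug (2020). An information criterion for automatic gradient tree boosting. arXiv:2008.05926.

Miller, R. and D. Siegmund (1982). Maximally selected chi square statistics. *Biometrics* 38.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Shao, Q.-M. (1995). On a conjecture of Révész. *Proc. Amer. Math. Soc.* 123.

Siegmund, D. (1969). On moments of the maximum of normed partial sums. *Ann. Math. Statist.* 40.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93.

# Appendix

## A Gaussian approximation of the split process

Constants $C,c>0$ may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Products of vectors are coordinatewise, and $e_i$ is the $i$th unit vector.

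Randomizing at atoms, write $x_{ij}=F_j^{-1}(u_{ij})$ with $u_{ij}$ uniform. Sorting by $u_{\cdot j}$ and by $1-u_{\cdot j}$ gives $2m$ orderings of the sample, which we call *chains*. Every leaf is an initial segment of a chain. If it has $k$ observations, the probability of its region lies in $[u_{(k)},u_{(k+1)}]$. These are the uniform order statistics of that chain, with $u_{(n+1)}=1$.

Let $M_\ell$ and $M_{<\ell}$ be the maxima of $|Z_A|$ over $|A|\ge\ell$ and $|A|<\ell$, an empty maximum being zero. Like $M$, they are seminorms. We have $Z_A(y)=\langle v_A,y\rangle$ for a unit vector $v_A$, with $v_{A,i}^2=1/|A|-1/n$ on $A$ and $v_{A,i}^2\le1/n$ off $A$. Hence
$$M_\ell(e_i)^2\le\frac1{r_i\vee\ell},\qquad \frac1{r_i}-\frac1n\le M(e_i)^2\le\frac1{r_i}.\tag{A.1}$$
By Jensen's inequality, $\|M_\ell(\sigma\gamma)\|_2\le\max_i|\sigma_i|\,\|M_\ell(\gamma)\|_2$ for deterministic $\sigma$. We refer to this as contraction. In Sections A.1–A.3 the features are held fixed.

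### A.1 A tail bound

**Lemma 1.** *Let the $\xi_i$ be i.i.d. with $Ee^{\lambda\xi}\le e^{\kappa\lambda^2/2}$ for all $\lambda$, where $\kappa\ge1$. For integers $1\le k_1\le k_2$ and $s\ge1$,*
$$P\Big(\max_{k_1\le|A|\le k_2}Z_A(\xi)^2>s\Big)\le Cms\log(2k_2/k_1)\,e^{-s/(2\kappa)}.$$
*The bound with $\kappa=1$ also holds for the independent processes in (2).*

*Proof.* Along a chain, $Z_k=\{nk/(n-k)\}^{1/2}(\bar\xi_k-\bar\xi_n)$, where $\bar\xi_k$ is the running mean. The last factor is a reverse martingale. On a block $k_0\le k\le\min\{(1+1/s)k_0,n/2\}$, the first factor grows by a factor of at most $1+1/s$.

Since $v_A$ is a unit vector, $Ee^{\lambda Z_{k_0}}\le e^{\kappa\lambda^2/2}$. Doob's inequality bounds the probability of an exceedance in the block by
$$2\exp\Big(-\frac s{2\kappa(1+1/s)^2}\Big)\le2e^{-(s-2)/(2\kappa)}.$$
There are at most $Cms\log(2k_2/k_1)$ blocks. Only the law of each separate chain has been used, which gives the last assertion. ∎

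In particular, if $\ell\le n/2$, then for any number $L\ge2$ with $e^L\ge m\log(n/\ell)$,
$$P(M_\ell(\gamma)^2>s)\le Cse^{L-s/2},\qquad EM_\ell(\gamma)^2\le2L+C\log L.\tag{A.2}$$

### A.2 Comparison of maxima

The next lemma uses the smooth maximum of Chatterjee (2005) and Chernozhukov et al. (2013), with a randomized Lindeberg replacement in the spirit of Deng and Zhang (2020). We need a version for second moments in which $n$ does not appear.

**Lemma 2.** *Let $t\ge0$ and $\Lambda_N=\log(2N+1)$.*

*(i) Let $v_1,\dots,v_N\in\mathbb R^n$ satisfy $\sum_iv_{a,i}^2\le K$ and $|v_{a,i}|\le w_i\le1/q$, where $q^2\ge\Lambda_N$. Put $f(y)=t\vee\max_a|\langle v_a,y\rangle|$. Let $\zeta$ and $\zeta'$ have independent centred coordinates with matching variances. Suppose $E[\zeta_i^2e^{qw_i|\zeta_i|}]\le K$, and likewise for $\zeta'$. Then*
$$\big|\|f(\zeta)\|_2-\|f(\zeta')\|_2\big|\le C_K(\Lambda_N^2/q)^{1/3}.$$

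*(ii) If two centred Gaussian vectors $X,X'\in\mathbb R^N$ have covariances differing entrywise by at most $\Delta$, then the $L^2$ norms of $t\vee\max_a|X_a|$ and $t\vee\max_a|X'_a|$ differ by at most $3(\Lambda_N\Delta)^{1/2}$.*

*Proof.* (i) Take $\beta=(q\Lambda_N)^{1/3}/6\le q/6$ and
$$F(y)=\beta^{-1}\log\Big(e^{\beta t}+\sum_{a,\pm}e^{\pm\beta\langle v_a,y\rangle}\Big).$$
Then $f\le F\le f+\Lambda_N/\beta$ and $\beta F\ge1$. Let $\pi$ be the probability vector proportional to the $2N+1$ exponentials. Under $\pi$, let $z_i$ take the corresponding values $0$ and $\pm v_{a,i}$. The first three derivatives of $F$ in $y_i$ are
$$E_\pi z_i,\qquad\beta\operatorname{Var}_\pi z_i,\qquad\beta^2E_\pi(z_i-E_\pi z_i)^3.$$
With $\Psi_i=F\,E_\pi z_i^2$, it follows that
$$|\partial_i^3F^2|\le10\beta^2w_i\Psi_i,\qquad|\partial_i\Psi_i|\le3\beta w_i\Psi_i,\qquad\sum_i\Psi_i\le KF.$$

Take $\zeta$ and $\zeta'$ independent. Let $W_i$ equal $\zeta_i$ with probability $s$ and $\zeta_i'$ otherwise, independently over $i$. Put $W^{(i)}=W-W_ie_i$ and $\phi(s)=EF(W)^2$. Then
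$$\phi'(s)=\sum_iE\big[F(W^{(i)}+\zeta_ie_i)^2-F(W^{(i)}+\zeta'_ie_i)^2\big].$$
Expand about $W^{(i)}$. Terms of order at most two cancel. The expected absolute remainder for $\zeta_i$ is at most
$$2\beta^2E\big[w_i|\zeta_i|^3e^{3\beta w_i|\zeta_i|}\big]\,E\Psi_i(W^{(i)})\le4K\beta^2q^{-1}E\Psi_i(W^{(i)}),$$
and the same bound holds for $\zeta_i'$. By independence and Jensen's inequality,
$$E\Psi_i(W)\ge E\Psi_i(W^{(i)})\,Ee^{-3\beta w_i|W_i|}\ge e^{-\sqrt K}E\Psi_i(W^{(i)}).$$
Summing over $i$ gives $|\phi'|\le C_K\beta^2q^{-1}\sqrt\phi$. Integrating, the difference to be bounded is at most $\Lambda_N/\beta+C_K\beta^2/q$, which proves (i).

(ii) Define $F$ in the same way on $\mathbb R^N$. Then $\sum_{a,a'}|\partial_a\partial_{a'}F^2|\le2+4\beta F\le6\beta F$. For independent $X,X'$, put $\phi(s)=EF(\sqrt sX+\sqrt{1-s}X')^2$. Gaussian integration by parts gives $|\phi'|\le3\beta\Delta\sqrt\phi$. Integrate and choose $\beta=(\Lambda_N/\Delta)^{1/2}$. ∎

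### A.3 Large leaves

**Lemma 3.** *Let $L$ be any sufficiently large number with $e^L\ge m\log(n/\ell)$ and $L^{16}\le\ell\le n/2$. Let the $\zeta_i$ be independent and centred, with variances $\sigma_i^2\le1$ and*
$$E\big[\zeta_i^2\exp(L^8|\zeta_i|/\sqrt{r_i\vee\ell})\big]\le K.$$
*Then, for $0\le t\le KL$,*
$$\big|E[t\vee M_\ell(\zeta)^2]-E[t\vee M_\ell(\sigma\gamma)^2]\big|\le C_KL^{-3/2}.$$

*Proof.* Put $\delta=L^{-5}$. In each chain, group the leaves by size into blocks $[\ell(1+\delta)^p,\ell(1+\delta)^{p+1})$, $p\ge0$. Retain the smallest leaf of each nonempty block. The number retained is $N\le CL^5e^L$, so $\Lambda_N\le CL$.

Let $A$ belong to the block of the retained leaf $A_0$, of size $k_0$. Since $n/\{k(n-k)\}$ decreases for $k\le n/2$,
$$|Z_A(\zeta)|\le|Z_{A_0}(\zeta)|+\sqrt{2/k_0}\,\Big|\sum_{i\in A\setminus A_0}\zeta_i\Big|+\delta\sqrt n\,|\bar\zeta|.$$
The middle sum has at most $\delta k_0$ terms, each with $r_i\vee\ell\le2k_0$. For $\lambda=L^3/\sqrt{k_0}$, the hypothesis gives $Ee^{\pm\lambda\zeta_i}\le e^{K\lambda^2/2}$. By Doob's inequality, the middle term exceeds $\sqrt2\,y$ somewhere in the block with probability at most $2\exp(KL/2-L^3y)$.

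A union bound now shows that keeping only the retained leaves changes $M_\ell(\zeta)$ by at most $C_KL^{-2}$ in $L^2$. The same holds for $\sigma\gamma$, which satisfies the hypothesis with an absolute constant.

Apply Lemma 2(i) to the retained leaves, with $q=L^8$ and $w_i=(r_i\vee\ell)^{-1/2}$. The $L^2$ norms of $\sqrt t\vee M_\ell(\zeta)$ and $\sqrt t\vee M_\ell(\sigma\gamma)$ then differ by at most $C_KL^{-2}$. The latter norm is at most $C_K\sqrt L$, by contraction and (A.2). Squaring completes the proof. ∎

### A.4 Independent features

Let $\tilde M_\ell=\max_j\max_{\ell\le k\le n-\ell}|U_j(\tau_k)|$. Expectations now include the features.

**Lemma 4.** *Let the features be independent and continuous. Suppose $L=\log(m\log n)=O(\log n)$ and $L^{16}\le\ell\le\sqrt n$.*

*(i) Uniformly in $0\le t\le3L$, we have $E[t\vee M_\ell(\gamma)^2]=E[t\vee\tilde M_\ell^2]+O(L^{-3/2})$.*

*(ii) For fixed $\theta\in(0,1)$ and $t_\theta=2L+\log L-\theta a_n$, we have $E(t_\theta-\tilde M_\ell^2)_+=O(L^{-3/2})$.*

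*Proof.* The leaves retained in Lemma 3 correspond to a deterministic grid of mesh $O(\delta)$ in $[\tau_\ell,\tau_{n-\ell}]$. Let $M^*$ be the maximum of all the $|U_j|$ over this whole interval. We can write $U(\tau+s)=e^{-s}\{U(\tau)+W(e^{2s}-1)\}$ with $W$ a Brownian motion. A union bound over the grid cells shows that $M^*$ exceeds the grid maximum by $O(\sqrt{\delta L})=O(L^{-2})$ in $L^2$. The variable $\tilde M_\ell$ lies between the two.

(i) Compare the two Gaussian vectors on the grid, orienting contrasts by the left leaf. Their covariances agree within each feature. For leaves $A,A'$ of sizes $k,k'$ from different features,
$$|\langle v_A,v_{A'}\rangle|\le2(kk')^{-1/2}\big||A\cap A'|-kk'/n\big|.$$
Here $|A\cap A'|$ is hypergeometric, so its moment generating function is bounded by the binomial one (Hoeffding, 1963, Theorem 4). By Bernstein's inequality, the largest such covariance $\Delta$ satisfies
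$$E\Delta\le C(\sqrt{L/n}+L/\ell)\le CL^{-7}.$$
Apply Lemma 2(ii) given the features, and then Minkowski's inequality. The $L^2$ norms on the grid differ by $O(L^{-3})$. Add the two discretization errors and square, using (A.2).

(ii) The generator of $U$ is $f''-yf'$. Its mean exit time from $(-z,z)$, started at $y$, is therefore
$$\int_{|y|}^ze^{x^2/2}\int_0^xe^{-s^2/2}\,ds\,dx\le Ce^{z^2/2}/z\qquad(z\ge1).$$
Applying the Green operator to the positive principal Dirichlet eigenfunction shows that its eigenvalue $\lambda_1$ is at least the reciprocal of this bound. The killed semigroup is self-adjoint for the stationary law. Hence the stationary process survives for time $T$ with probability at most $e^{-\lambda_1T}$.

Our interval has length at least $\frac13\log n$, and $t_\theta\ge L$. Thus
$$P(M^{*2}<t_\theta)\le\exp\big(-cm\log n\,\sqrt{t_\theta}\,e^{-t_\theta/2}\big)\le\exp\big(-c(\log n)^{\theta/2}\big).$$
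This is smaller than every negative power of $L$. Finally, $x\mapsto(t_\theta-x^2)_+$ is $2\sqrt{t_\theta}$-Lipschitz, so replacing $M^*$ by $\tilde M_\ell$ costs $O(L^{-3/2})$. ∎

## B Derivation of Theorem 1

By the scaling in (1), we may assume here and in Appendix C that $E\psi^2=Eh=1$. Then $\psi=\xi$ and $\tilde C_{\rm root}=1/n$.

### B.1 From the optimism to a maximum

We first show that
$$nC_{\rm stump}=1+EM(\xi)^2+o(1).\tag{B.1}$$
Listed along a chain, the pairs $(\xi_i,h_i)$ are i.i.d. and independent of the $u_{(k)}$. Let $S_k,H_k$ be their partial sums, and put
$$\delta_k=|H_k/k-1|+|nu_{(k)}/k-1|+|nu_{(k+1)}/k-1|.$$
Moment bounds for bounded sums and for beta variables give $E[\delta_k^{12}\mid\xi_i]\le Ck^{-6}$ for $i\le k$. Also, $\delta_k\le k^{-1/4}+k^{11/4}\delta_k^{12}$ and $S_k^2/k\le\sum_{i\le k}\xi_i^2$. Using Doob's inequality on dyadic blocks,
$$E\max_{k\ge k_0}\delta_kS_k^2/k\le E\max_{k\ge k_0}k^{-5/4}S_k^2+C\sum_{k\ge k_0}k^{-9/4}\le Ck_0^{-1/4}.\tag{B.2}$$
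The conditional moment bound also shows that, for fixed $k$, the variable $\delta_kS_k^2/k$ is uniformly integrable in $n$.

Define
$$G_A^0=S_A^2/|A|+S_{A^c}^2/|A^c|=Z_A(\xi)^2+S^2/n,$$
and let $A^0$ maximize it. Both $|O_A-G_A|$ and $|G_A-G_A^0|$ are at most $C$ times the sum of $\delta_kS_k^2/k$ over the two leaves. Consequently, $|O_{\hat A}-\max_AG_A^0|$ is bounded by such terms for the splits $\hat A$ and $A^0$.

Both $|\hat A|$ and $|A^0|$ tend to infinity in probability. In part (c) this is imposed. In part (a), $\max_AG_A^0\to\infty$ in probability, by the law of the iterated logarithm along the continuous feature. The claim follows because $\max_{|A|<k_0}G_A^0$ is bounded in $L^1$ and $cG_A^0\le G_A\le CG_A^0$.

By uniform integrability, leaves smaller than $k_0$ therefore contribute $o(1)$ to $E|O_{\hat A}-\max_AG_A^0|$. The others contribute at most $Ck_0^{-1/4}$, by (B.2). Letting $k_0\to\infty$ proves (B.1).

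### B.2 Separating the large scores

Until Section B.5 we condition on the features. All bounds are uniform in them.

For vectors $y_0,\dots,y_n$ with $d_i=M(y_i)$,
$$\Big|M\Big(\sum_iy_i\Big)^2-\sum_id_i^2\Big|\le\sum_{i\ne j}d_id_j.\tag{B.3}$$
The upper bound is the triangle inequality. For the lower bound, let $d_*$ be the largest $d_i$ and $s$ the sum of the others. If $d_*\ge s$, then $M(\sum y_i)^2\ge(d_*-s)^2\ge\sum d_i^2-2d_*s$. If $d_*<s$, then $\sum d_i^2-2d_*s\le0$. In both cases (B.3) follows from $2d_*s\le\sum_{i\ne j}d_id_j$.

Given truncation levels $T_i$, put
$$\xi_i'=\xi_i1\{\xi_i^2\le T_i\},\quad\xi_i''=\xi_i-\xi_i',\quad\zeta=\xi'-E\xi',\quad d=\sum_iE|\xi_i''|/\sqrt{r_i}.$$
Then $|\zeta_i|\le2\sqrt{T_i}$, and $\sigma_i^2=E\zeta_i^2$ lies in $[1-2V(T_i),1]$. Since $E\xi'=-E\xi''$, (A.1) gives $|M(\xi')-M(\zeta)|\le d$. Since $\xi_i'=0$ whenever $\xi_i''\ne0$,
$$E[M(\xi')|\xi_i''|]=E|\xi_i''|\,EM(\xi'-\xi_i'e_i)\le E|\xi_i''|\,\{EM(\xi')+1\}.$$
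Apply (B.3) with $y_0=\xi'$ and $y_i=\xi_i''e_i$, and take expectations:
$$\Big|EM(\xi)^2-EM(\zeta)^2-\sum_iM(e_i)^2V(T_i)\Big|\le Cd\,\{1+d+\|M(\zeta)\|_2\}.\tag{B.4}$$

This already proves part (c). Take $\ell=\lceil\epsilon n\rceil$, so that $M=M_\ell$ and $r_i\ge\ell$. Let $L\to\infty$ so slowly that $L^{16}\le\ell$ and $\nu=V(\ell L^{-16})=o(L^{-9})$. Set $T_i=\ell L^{-16}$. Then $d\le L^8\nu/\epsilon$, and the sum in (B.4) is at most $\nu/\epsilon$. All the $\sigma_i$ are equal, so Lemma 3 and (A.2) give
$$EM(\zeta)^2=EM(\gamma)^2+O(L\nu)+o(1).$$
Now (B.4) and (B.1) give (c).

### B.3 The contribution of the large scores

For part (a), take
$$L=\log(m\log n),\quad\ell=\lceil e^{L^{20}}\rceil,\quad\varepsilon=10^{-6},\quad T_i=\min\{\varepsilon Lr_i,\ (r_i\vee\ell)L^{-16}\}.$$
For large $n$ we have $\ell\le\sqrt n$ and $\varepsilon L\le a_n\le L$. Since $V$ is nonincreasing,
$$\nu:=V(\ell^{1/4})\le I_n/\log(\ell^{1/4}/a_n)\le5L^{-20}I_n.\tag{B.5}$$

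At most $2mr$ observations have depth at most $r$. Summation by parts gives
$$\sum_{r_i\le x}r_i^{-1/2}\le4m\sqrt x,\qquad\sum_{x\le r_i\le y}r_i^{-1}\le2m\{1+\log(y/x)\}.\tag{B.6}$$
If $\xi^2>T_i$, then either $\xi^2>\varepsilon Lr_i$ or $\xi^2>\max(\ell^{1/4},r_iL^{-16})$. Interchanging sum and expectation in the definition of $d$, the first bound in (B.6) yields
$$d\le4m\{(\varepsilon L)^{-1/2}V(\varepsilon L)+L^8\nu\}.$$
By (B.5) and $\nu\le1$, it follows that
$$d(\sqrt L+d)=o(1+I_n).\tag{B.7}$$
Similarly, the second bound in (B.6) yields
$$0\le\sum_i\frac{V(T_i)-V(a_nr_i)}{r_i}=E\Big[\xi^2\sum_i\frac{1\{T_i<\xi^2\le a_nr_i\}}{r_i}\Big]\le CV(\varepsilon L)+C\nu\log L.$$
As $\min_iT_i\to\infty$, (A.1) now gives
$$\sum_iM(e_i)^2V(T_i)=\sum_iV(a_nr_i)/r_i+o(1+I_n).\tag{B.8}$$

### B.4 The contribution of the truncated scores

First consider small leaves. Let $Q=\max_{|A|<\ell}|A|^{-1/2}|\sum_{i\in A}\zeta_i|$. In one chain, consider the leaves with $2^p\le|A|<2^{p+1}$. Their summands $2^{-p/2}\zeta_i$ are bounded by $\rho=3\sqrt{\varepsilon L}$ and have total variance at most 2.

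A centred variable with $|X|\le\rho$ satisfies $Ee^{\pm\lambda X}\le\exp(EX^2e^{\lambda\rho}/\rho^2)$ for $\lambda\ge0$. At $\lambda=(\log L)/\rho$, the moment generating function of the sum is thus at most $e^{2/(9\varepsilon)}$. Doob's inequality and a union bound over the $O(L^{20})$ blocks give
$$P(Q>z\sqrt L)\le CL^{20-z/(3\sqrt\varepsilon)}\le CL^{20-333z}.$$
Since $M_{<\ell}(\zeta)^2\le4Q^2+4\ell\bar\zeta^2$, integration over $z\ge1/2$ shows that
$$E\big(M_{<\ell}(\zeta)^2-L\big)_+\to0.\tag{B.9}$$

For large leaves, Lemma 3 applies with $K=e^2$. If $r_i>\ell^{1/3}$, then $T_i\ge\ell^{1/4}$ and so $1-\sigma_i\le2\nu$. There are at most $2m\ell^{1/3}$ other indices. Contraction, (A.1) and (A.2) give
$$\|M_\ell((1-\sigma)\gamma)\|_2\le C\nu\sqrt L+2m\ell^{-1/6}.$$
Therefore, for $t=0$ and $t=L$,
$$E[t\vee M_\ell(\zeta)^2]=E[t\vee M_\ell(\gamma)^2]+O(L\nu)+o(1).$$
Lemma 4(ii), applied to the continuous feature alone with $\theta=1/2$, gives $E(L-M_\ell(\gamma)^2)_+\to0$. Moreover,
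$$M_\ell^2\le M^2\le(L\vee M_\ell^2)+(M_{<\ell}^2-L)_+.$$
Together with (B.9), these facts show that $EM(\zeta)^2=EM_\ell(\gamma)^2+O(L\nu)+o(1)$. In particular, $\|M(\zeta)\|_2\le C\sqrt L$. Substituting in (B.4), and using (B.5), (B.7) and (B.8), we obtain
$$EM(\xi)^2=EM_\ell(\gamma)^2+\sum_iV(a_nr_i)/r_i+o(1+I_n).\tag{B.10}$$

### B.5 The size of the tail term

The function $f(r)=V(a_nr)/r$ is nonincreasing. For $\lfloor n/2\rfloor\le R\le n$,
$$\sum_{r\le R}f(r)=\int_{a_n}^{a_nR}\frac{V(t)}t\,dt+O(V(a_n))=I_n+o(1+I_n),$$
because the integral beyond $n$ is at most $V(n)\log a_n\le I_n\log a_n/\log(n/a_n)$. The continuous feature gives a lower bound on the sum in (B.10), and the count of depths gives an upper bound:
$$2\sum_{r\le n/2}f(r)\le\sum_if(r_i)\le2m\sum_{r\le n}f(r).$$
This proves the bounds on $J_n$.

For Gaussian scores $I_n\to0$, so (B.10) also gives $EM(\gamma)^2=EM_\ell(\gamma)^2+o(1)$. Insert this in (B.10) for general scores, average over the features, and use (B.1). This proves (4). Lemma 1 gives $\tilde\Gamma_n\le(2+o(1))a_n$, and Lemma 4(ii) for one feature gives $\Gamma_n\ge(2-o(1))a_n$. With (3), part (a) is complete.

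For independent continuous features and $r\le n/2$,
$$nP(r_1=r)\ge2m(1-2r/n)^{m-1}\ge2m(1-2mr/n).$$
Hence $J_n\ge2m\sum_{r\le n/2}f(r)-2m^2V(a_n)$, and so $J_n=2mI_n+o(1+I_n)$. Finally, $\Gamma_n=\tilde\Gamma_n+o(1)$ is the Gaussian case of (C.3) below, whose proof uses only Appendix A. This proves (b). ∎

## C Derivation of Theorem 2

### C.1 The test loss

For independent continuous features, the order statistics are independent of all ranks and scores, and hence of the selected split. Since $Eu_{(k)}=k/(n+1)$, the conditional mean of $\mu_B/|B|$ given ranks and scores lies in $[1-1/n,\,1+1/|B|]$. Write $G=G_{\hat A}=M(\xi)^2+S^2/n$. Then (1) gives
$$(1-1/n)\,EG\le nC_{\rm stump}\le EG+\tfrac12E\sum_{B\in\{\hat A,\hat A^c\}}(S_B/|B|)^2.\tag{C.1}$$
The last sum is at most $G/|\hat A|$. It is bounded if $\xi$ is bounded.

### C.2 Below the transition

Let $\kappa<\infty$ and $\log m=O(\log n)$. Put $\ell=\lceil L^{16}\rceil$ and $Y=M_\ell(\xi)$. Lemma 3 applies to $\zeta=\xi$. Use it and Lemma 4 at $t=0$ and $t=t_\theta$, noting that $(t-y)_+=t\vee y-y$. For every fixed $\theta\in(0,1)$,
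$$EY^2=E\tilde M_\ell^2+o(1),\qquad E(t_\theta-Y^2)_+=O(L^{-3/2}).\tag{C.2}$$
By Lemma 1, $E(M_{<\ell}(\xi)^2-t_\theta)_+\le C\eta_n$, where
$$\eta_n=mL(\log L)e^{-t_\theta/(2\kappa)}=m^{1-1/\kappa}L^{1-1/(2\kappa)}(\log L)(\log n)^{-(1-\theta/2)/\kappa}.$$
Under the hypothesis of (a), $\eta_n\to0$ for small $\theta$. For $\kappa=1$ this follows from $L=O(\log n)$. For $\kappa>1$ it follows from the condition on $m$, which also forces $L=O(a_n)$.

We have
$$0\le M(\xi)^2-Y^2\le(M_{<\ell}(\xi)^2-t_\theta)_++(t_\theta-Y^2)_+.$$
The same inequality and estimates hold for the independent processes $U_j$. Therefore
$$EM(\xi)^2=E\tilde M_\ell^2+o(1)=\tilde\Gamma_n+o(1).\tag{C.3}$$

It remains to bound the last term in (C.1). Separating the cases $|\hat A|\ge\ell$ and $|\hat A|<\ell$,
$$\frac{M(\xi)^2}{|\hat A|}\le\frac{Y^2}\ell+t_\theta1\{Y^2\le t_\theta-1\}+\sum_{|A|<\ell}\frac{Z_A^2\,1\{Z_A^2>t_\theta-1\}}{|A|}.$$
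By (C.2), the first two terms have expectations $O(L/\ell)$ and $O(L^{-1/2})$. The third has expectation $O(\eta_n)$, since $P(Z_A^2>s)\le2e^{-s/(2\kappa)}$. Thus $E[M(\xi)^2/|\hat A|]\to0$.

As $M(\xi)\to\infty$ in probability, so does $|\hat A|$. Uniform integrability of $S^2/n$ then gives $E[G/|\hat A|]\to0$. Now (C.1) and (C.3) prove (a).

### C.3 The leading term for all $m$

*Upper bound.* Let $\kappa<\infty$ and $t=(2+\epsilon)L_\kappa$, with $\epsilon>0$ fixed. Then $t=O(L)$ and $t/(2\kappa)\ge\log m+\epsilon L/(2\kappa)$. With $\ell=\lceil L^{16}\rceil$, Lemma 1 gives $E(M_{<\ell}(\xi)^2-t)_+\to0$. If $\ell>n/2$, there are no other leaves. Otherwise, Lemma 3 and (A.2) give $E[t\vee M_\ell(\xi)^2]=t+o(1)$. In both cases,
$$E\big(M(\xi)^2-(2+\epsilon)L_\kappa\big)_+\to0.\tag{C.4}$$

*Lower bound.* Let $m\to\infty$ and $0<\kappa'<\kappa\le\infty$. After changing the sign of $\xi$ if necessary, there is $\lambda>0$ with $\log Ee^{\lambda\xi}>\kappa'\lambda^2/2$. By monotone convergence there are finitely many disjoint intervals, with left endpoints $z_a$ and probabilities $p_a>0$, such that
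$$\Phi:=\log\sum_ap_ae^{\lambda z_a}>\kappa'\lambda^2/2.$$
Put $q_a=p_ae^{\lambda z_a-\Phi}$ and $z=\sum_aq_az_a$. Then
$$0\le D:=\sum_aq_a\log(q_a/p_a)=\lambda z-\Phi<z^2/(2\kappa'),$$
and in particular $z>0$.

Let $k=\lceil2\kappa'z^{-2}\log m\rceil$, so that $k\to\infty$ and $k=o(n)$. Choose integers $k_a=q_ak+O(1)$ with sum $k$. Condition on the scores, and let $n_a$ of them fall in interval $a$. Almost surely, $n_a/n\to p_a$ and $\bar\xi\to0$.

The left leaves of size $k$ of the $m$ features are independent uniform subsets. Each has the counts $(k_a)$ with probability
$$\binom nk^{-1}\prod_a\binom{n_a}{k_a}\ge\frac{k!}{\prod_ak_a!}\prod_a\Big(\frac{n_a-k_a}n\Big)^{k_a}=e^{-k(D+o(1))}\ge m^{-1+c}.$$
With probability tending to one, some feature therefore has these counts, and its leaf satisfies $Z_A(\xi)\ge\sqrt k\,(z-o(1))$. Hence
$$P\big(M(\xi)^2\ge(2\kappa'-\epsilon)\log m\big)\to1\qquad\text{for every }\epsilon>0.\tag{C.5}$$
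With (C.1), this proves (c).

For (b), pass to subsequences along which $m$ is bounded or tends to infinity, and along which $m\le n$ or $m>n$. If $m\le n$, then (C.2) gives $M(\xi)^2\ge(2-\epsilon)L$ with probability tending to one. If $m>n$, then $L\sim\log m$, and (C.5) gives the same bound. When $m$ is bounded, $L_\kappa=L$ eventually. Combining these facts with (C.4) and (C.5),
$$M(\xi)^2/(2L_\kappa)\to1\quad\text{in probability and in }L^1.$$
Part (b) follows from (C.1) and $\mathcal R=M(\xi)^2/(2n)$. The Gaussian case gives $\Gamma_n\sim2L$, and then (3) and Lemma 1 give $\tilde\Gamma_n\sim2L$. ∎

## D Derivation of Theorem 3

Here constants depend only on $b$. Put $\Lambda=\log(mn)$ and $\Delta=(\Lambda^7/\ell)^{1/6}\le1$. We may assume that $mn$ is large, since otherwise the bound holds on enlarging $C_b$. Define
$$\bar h_i=E[h_i\mid\mathbf x_i],\quad\sigma_i^2=E[\psi_i^2\mid\mathbf x_i],\quad\bar H_B=\sum_{i\in B}\bar h_i,$$
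$$\mathcal N(y)^2=\max_A\sum_{B\in\{A,A^c\}}\Big(\sum_{i\in B}y_i\Big)^2\Big/H_B.$$
Let $\bar{\mathcal N}$ be the same seminorm with $\bar H_B$ in place of $H_B$, and put $\Gamma^*=E\bar{\mathcal N}(\sigma\gamma)^2$. A Gaussian union bound gives $\Gamma^*\le C\Lambda$.

### D.1 Gaussian approximation

We have
$$\bar{\mathcal N}(y)^2=\frac{(\sum_iy_i)^2}{\bar H}+\max_A\langle v_A,y\rangle^2,\qquad v_{A,i}=\Big(\frac{\bar H}{\bar H_A\bar H_{A^c}}\Big)^{1/2}\Big(1\{i\in A\}-\frac{\bar H_A}{\bar H}\Big).$$
These vectors satisfy $\sum_iv_{A,i}^2\le b$ and $v_{A,i}^2\le b/\ell$. Given the features, the first term has the same mean for $\psi$, $\omega\psi$ and $\sigma\gamma$. For the second term, apply Lemma 2(i) with $w_i=\sqrt{b/\ell}$, $q=\sqrt\ell/(2b^{3/2})$ and $N\le mn$. The $L^2$ norms differ by $O((\Lambda^4/\ell)^{1/6})$, and the Gaussian one is $O(\sqrt\Lambda)$. Hence
$$E\bar{\mathcal N}(\psi)^2=\Gamma^*+O(\Delta),\qquad E\bar{\mathcal N}(\omega\psi)^2=\Gamma^*+O(\Delta).\tag{D.1}$$

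### D.2 Hessians and leaf probabilities

With probability at least $1-(mn)^{-6}$, every admissible leaf satisfies
$$|H_B-\bar H_B|+|\mu_B-\bar H_B|\le C\sqrt{|B|\Lambda}.\tag{D.2}$$
For the first term, use Hoeffding's inequality given the features.

For the second, apply Bernstein's inequality to $\sum_i\bar h_i1\{u_{ij}\le u\}$ at the points $u=k/n$, and interpolate by monotonicity. The deviation from the mean is at most $C(\sqrt{nu\Lambda}+\Lambda)$, simultaneously for all $j$ and $u$. The same bound with $\bar h_i$ replaced by 1 shows that $nu\le C|B|$ whenever the region $\{u_j\le u\}$ contains $|B|\ge\Lambda$ observations. Right leaves are handled with $1-u_{ij}$.

On the event (D.2), both $O_{\hat A}$ and $\mathcal N(\psi)^2$ equal $\{1+O(\sqrt{\Lambda/\ell})\}\bar{\mathcal N}(\psi)^2$. The same comparison holds between $\mathcal N(\omega\psi)^2$ and $\bar{\mathcal N}(\omega\psi)^2$. All these variables are always at most $Cn\sum_i\psi_i^2$, so the exceptional event contributes $O(1/n)$ by the Cauchy–Schwarz inequality. Since $\Lambda^{3/2}/\sqrt\ell\le\Delta$, (1) and (D.1) give
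$$nC_{\rm stump}=\Gamma^*+O(\Delta),\qquad E\mathcal N(\omega\psi)^2=\Gamma^*+O(\Delta).\tag{D.3}$$

### D.3 The estimated root weight

By (7),
$$n\hat C_{\rm stump}=\mathcal N\big(\omega\psi+(\hat w-w_0)\,\omega h\big)^2.$$
Given the data, Hoeffding's inequality and a union bound give $E_\omega\mathcal N(\omega h)^2\le C\Lambda$. Also, $E(\hat w-w_0)^2\le C/n$. The second summand therefore changes $\mathcal N$ by $O(\sqrt{\Lambda/n})$ in $L^2$, and so
$$nE\hat C_{\rm stump}=E\mathcal N(\omega\psi)^2+O(\Lambda/\sqrt n).$$
With (D.3), this proves the first assertion. If $\bar h_i$ and $\sigma_i^2$ are constant, then $\Gamma^*=n\tilde C_{\rm root}(1+\Gamma_n)$, which proves the second. ∎
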